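\documentclass[10pt]{elsarticle}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathbb A}
\newcommand{\eps}{\varepsilon}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Gram}{\operatorname{Gram}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{frontmatter}

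\title{Finite Convergence of Alternating Projections\\ in a Strongly Polynomial Number of Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating projections between a polyhedron and a disjoint half space solve a linear program in finitely many steps, but the known step counts depend on an angle that can be arbitrarily small. We remove this dependence by moving the half space according to an explicit rule, which uses only the last decrease of the objective and a lower bound for the optimal value. For $m$ inequalities in $n$ variables with arbitrary real coefficients, an exact solution is reached in $O(mn)$ steps. For polytopes with a known bound on the diameter, the best worst-case count over all rules lies between $2(n-1)(m-n)+2$ and $2n(m-n)+1$. We also obtain an $O(mn)$ bound for the outer iterations of the augmented Lagrangian method, and an extension to nonconvex unions of polytopes.
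\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

\noindent We work in $\R^n$, $n\ge2$, with the Euclidean inner product and norm. Let $B\subset\R^n$ be a nonempty closed set, let $c$ be a unit vector, and suppose that $f(x):=\ang{c,x}$ attains its minimum $f^*$ on $B$. Minimizing $f$ over $B$ amounts to finding the points of $B$ closest to a half space $\{f\le M\}$ with $M<f^*$. We study \emph{alternating projections} for this problem, with the level of the half space allowed to change. Given $x_0\in B$ and shifts $\mu_k>0$, put $A_k:=\{z: f(z)\le f(x_k)-\mu_k\}$ and
\begin{equation}\label{AP}
y_k=P_{A_k}(x_k)=x_k-\mu_kc,\qquad x_{k+1}\in P_B(y_k).
\end{equation}
One pass through \eqref{AP} is a \emph{step}. The method has access to $B$ only through projections.

Convergence to a closest pair of two disjoint convex sets goes back to Cheney and Goldstein \cite{CG}. Bui, Loxton and Moeini \cite{BLM} and Behling, Bello-Cruz and Santos \cite{BBS} showed that a positive distance between the sets can make the convergence \emph{finite}. The first paper uses a version of intrinsic transversality \cite{DIL}, and the second uses an error bound. Both apply their results to linear programming, and both observe that fewer steps are needed when the half space is farther away. Iteration \eqref{AP} is also the proximal point method for $f$ on $B$, and the augmented Lagrangian method for the dual program. In these forms, finite termination on polyhedra is classical \cite{PT,Ber,Roc,Fer,Gul}. It is also known that one sufficiently large shift solves the problem in a single step \cite{MM,Nur,BBNT,Woo}. The threshold for this shift is expressed in \cite{GN} in terms of the solution and all the vertices, and it is estimated for random objectives in \cite{FKPS}.

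To our knowledge, all worst-case step counts in this literature depend on the numerical values of the data. They involve a transversality angle, a sharpness or error bound constant, or the encoding length. This cannot be avoided for a fixed half space, for shifts prescribed in advance, or for the usual geometric updates, even when $m=n=3$ (Example~\ref{wedge}). The question we address is whether some other way of moving the half space gives a count that depends only on the size of the problem, and how small that count can be.

Our answer uses the following rule. Let $\Delta>0$ satisfy $\Delta\ge f(x_0)-f^*$. For instance, $\Delta=f(x_0)-M$ will do if $M$ is the strict lower bound for $f^*$ assumed in \cite{BLM}. Fix an integer $q\ge2$, write $g_k:=f(x_k)-f(x_{k+1})$, and set
\begin{equation}\label{rule}
\mu_0:=2^q\Delta,\qquad
\mu_{k+1}:=\begin{cases}\Delta\,(\mu_k/g_k)^q,& g_k>0,\\ 2\mu_k,& g_k=0.\end{cases}
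\end{equation}
We prove three results.
\begin{enumerate}
\item[(1)] If $B$ is a polyhedron given by $m$ inequalities with real coefficients, then rule \eqref{rule} reaches an exact minimizer in $O(mn\log n)$ steps when $q=2$, and in at most $6(m+1)n+9$ steps when $q=128n$ (Theorem~\ref{polyhedra}).
\item[(2)] For polytopes of diameter at most $\Delta$, the least worst-case number of steps $W(m,n)$ that any rule for choosing the shifts can achieve satisfies
\[
2(n-1)(m-n)+2\ \le\ W(m,n)\ \le\ 2n(m-n)+1 .
\]
Rule \eqref{rule} with large $q$ gives the upper bound, and the lower bound holds for randomized rules too (Theorems~\ref{upper} and~\ref{lower}).
\item[(3)] For nonconvex unions of polytopes, such as bounded mixed-integer sets, the iterates end at a global minimizer. The number of times they change is controlled by the algebraic description of the vertices, and not by the number of pieces (Theorem~\ref{unions}).
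\end{enumerate}

We do not bound the transversality angle from below. Under rule \eqref{rule}, the sine of the angle at the current iterate is at least squared every two steps. The squares of these sines are rational functions of low degree in the data, and a counting argument shows that such functions cannot take a long chain of positive values that decrease so quickly. That argument is of the kind Strassen \cite{Str} used to exhibit polynomials that are hard to compute, and it can be read as a quantitative form of Abhyankar's inequality \cite{Abh}. Its role resembles that of Goemans' lemma on geometrically decreasing subset sums in Radzik's analysis of the discrete Newton method \cite{Rad}. Here, however, no integrality is assumed.

Our bounds count projections. A projection onto a polyhedron is itself a quadratic program, so we do not obtain a strongly polynomial algorithm for linear programming. We obtain an exact reduction of linear optimization to $O(mn)$ projections onto the same set, which never reads the constraints. The reduction in \cite{Woo} needs the unknown threshold, and the one in \cite{DHR} builds a different polytope from the explicit data. For separation oracles, exact algorithms with bounds that depend on a condition measure are given in \cite{DVZ}.

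Section~\ref{aux} proves the counting lemma and two estimates for a single step. Section~\ref{main} derives the convergence results for polyhedra and for nonconvex sets. Section~\ref{special} gives the nearly matching bounds for polytopes and ends with consequences for linear programming.

\section{Preliminaries and auxiliary results}\label{aux}

Logarithms are to base $2$. We write $d(x,S)$ for the distance from $x$ to a set $S$, and $P_S(x)$ for the set of nearest points, which we identify with its element when $S$ is closed and convex. For convex $B$, the normal cone at $x\in B$ is $N_B(x)$, and $y=P_B(z)$ if and only if $y\in B$ and $z-y\in N_B(y)$. If $B=\{x:\A x\le b\}$ and $\A$ has rows $a_i$, then $N_B(x)=\cone\{a_i:\ang{a_i,x}=b_i\}$ \cite[Theorem 6.46]{RW}.

Expanding the square shows that, for any closed set $B$, a point $y\in B$ belongs to $P_B(x-\mu c)$ if and only if
\begin{equation}\label{prox}
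f(y)+\frac{\norm{y-x}^2}{2\mu}\le f(z)+\frac{\norm{z-x}^2}{2\mu}\quad\text{for all }z\in B.
\end{equation}
In particular, $g_k\ge\norm{x_{k+1}-x_k}^2/(2\mu_k)$. We call step $k$ a \emph{move} if $x_{k+1}\ne x_k$, or equivalently if $g_k>0$.

The \emph{length} of a polynomial is the sum of the absolute values of its coefficients. The length of a product is at most the product of the lengths.

\begin{definition}[Format]\label{format}
Let $p,D\ge1$ and $H\ge2$ be integers. A set $S\subset\R$ has \emph{format} $(p,D,H)$ if there is a point $\xi\in\R^p$ such that every element of $S$ can be written as $F(\xi)/G(\xi)$, where $F$ and $G$ are polynomials with integer coefficients, total degree at most $D$ and length at most $H$, and $G(\xi)\ne0$.
\end{definition}

The polynomials may vary from one element to another, while $\xi$ is common to all of them and is otherwise arbitrary. Adding $0$ or $1/2$ to a set preserves its format.

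\begin{lemma}[Number of scales]\label{scales}
Let $q\ge2$ be an integer. Suppose that $\{r_1,\dots,r_N\}$ has format $(p,D,H)$ and
\begin{equation}\label{lac}
0<r_j\le\tfrac12\,(r_1\cdots r_{j-1})^{q-1},\qquad j=1,\dots,N.
\end{equation}
Then
\begin{equation}\label{Lambda}
N\le\Lambda:=p+1+\frac{2\,\bigl(p\log(64D)+\log\log(2H)\bigr)}{\log q}.
\end{equation}
Hypothesis \eqref{lac} holds in particular if $0<r_1\le1/2$ and $0<r_{j+1}\le r_j^q$ for all $j<N$.
\end{lemma}

\begin{proof}
The last assertion follows from $r_j=r_1\prod_{i<j}(r_{i+1}/r_i)$. To prove \eqref{Lambda}, we may assume $N\ge p+1$. Note that \eqref{lac} gives $r_j\le1/2$ for all $j$.

Let $E:=\{0,\dots,q-1\}^N$ and $r^\nu:=\prod_ir_i^{\nu_i}$ for $\nu\in E$. Take $\nu\ne\nu'$, let $j$ be the last index at which they differ, and say $\nu_j>\nu'_j$. Then
\[
r^\nu/r^{\nu'}\le r_j\,(r_1\cdots r_{j-1})^{-(q-1)}\le\tfrac12 .
\]
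Thus the $q^N$ numbers $r^\nu$ are distinct, and each exceeds the sum of all the smaller ones. It follows that the sums $\sum_{\nu\in S}r^\nu$, $S\subset E$, are pairwise distinct.

Write $r_i=F_i(\xi)/G_i(\xi)$ as in Definition~\ref{format}, and for $S\subset E$ define
\[
\Phi_S:=\sum_{\nu\in S}\ \prod_{i=1}^NF_i^{\nu_i}G_i^{\,q-1-\nu_i}.
\]
Since $\Phi_S(\xi)=\prod_iG_i(\xi)^{q-1}\sum_{\nu\in S}r^\nu$, these are $2^{q^N}$ different integer polynomials.

Each $\Phi_S$ has degree at most $(q-1)ND$. Put $\tau:=N/p\ge1$. The number of monomials of at most this degree is
\[
\binom{p+(q-1)ND}{p}\le\binom{qND}{p}\le(\mathrm e\,qD\tau)^p .
\]
Each coefficient of $\Phi_S$ is an integer of absolute value at most $q^NH^{(q-1)N}\le(2H)^{(q-1)N}$, so it has at most $(2H)^{qN}$ possible values. Comparing the logarithms of the two counts gives
\[
q^N\le(\mathrm e\,qD\tau)^p\,qN\log(2H).
\]
As $N=p\tau\le(2\tau)^p$, we obtain $q^{N-p-1}\le(2\mathrm eD\tau^2)^p\log(2H)$. The maximum of $\tau^22^{-\tau/2}$ over $\tau>0$ is $(4/(\mathrm e\ln2))^2<5$. Hence
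\[
\tau^{2p}\le5^p\,2^{(p+1)/2}\,2^{(N-p-1)/2}\le10^p\,q^{(N-p-1)/2}.
\]
Therefore $q^{(N-p-1)/2}\le(20\,\mathrm eD)^p\log(2H)$, and \eqref{Lambda} follows from $20\,\mathrm e<64$.
\end{proof}

For convex $B$ and $x\in B$, define
\[
\sigma(x):=d(-c,N_B(x)).
\]
Since $-c$ is the unit vector from $x_k$ towards $y_k$, this is the quantity that the transversality conditions of \cite{DIL,BLM} bound from below. It vanishes exactly at the minimizers of $f$ on $B$. The next estimate is standard for proximal steps.

\begin{lemma}\label{convexstep}
Let $B$ be closed and convex, $x\in B$, $\mu>0$ and $y=P_B(x-\mu c)$. Then
\[
\sigma(y)^2\le\frac{\norm{y-x}^2}{\mu^2}\le\frac{f(x)-f(y)}{\mu}\le\sigma(x)^2 .
\]
\end{lemma}

\begin{proof}
Let $g:=f(x)-f(y)$. The inclusion $(x-y)/\mu-c\in N_B(y)$ gives the first inequality. Taking the inner product of this normal vector with $x-y$ gives $\norm{y-x}^2\le\mu g$, which is the second. For every $v\in N_B(x)$ we have $g=\ang{-c,y-x}\le\ang{-c-v,y-x}$. Hence $g\le\sigma(x)\norm{y-x}\le\sigma(x)\sqrt{\mu g}$, which gives the third.
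\end{proof}

Without convexity, we use objective values at vertices in place of $\sigma$.

\begin{lemma}\label{unionstep}
Let $B$ be a finite union of polytopes with $\diam B\le\Delta$, and let $V$ be the set of all their vertices. If $x\in B$, $\mu>0$ and $y\in P_B(x-\mu c)$, then there is $v\in V$ with
\[
f(y)\le f(v)\le f^*+\frac{3\Delta^2}{2\mu}.
\]
\end{lemma}

\begin{proof}
Let $C$ be one of the polytopes containing $y$, so that $y=P_C(x-\mu c)$. Write $y$ as a convex combination, with positive weights, of some vertices of $C$. Let $v$ be one of these with the largest value of $f$. Then $f(v)\ge f(y)$, and $y+\theta(y-v)\in C$ for small $\theta>0$. Hence $\ang{x-\mu c-y,y-v}\le0$, that is,
\[
\mu\,(f(v)-f(y))\le\ang{y-x,y-v}\le\Delta^2 .
\]
Finally, \eqref{prox} with $z$ a minimizer gives $f(y)\le f^*+\Delta^2/(2\mu)$.
\end{proof}

\section{Convergence results}\label{main}

In this section $\Delta>0$, $\Delta\ge f(x_0)-f^*$, and $(x_k)$ is generated by \eqref{AP} and \eqref{rule}, unless stated otherwise. The following condition takes the place of a transversality assumption.

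\begin{condition}\label{C1}
There are numbers $r_k$, $k\ge1$, that form a set of format $(p,D,H)$ and satisfy
\[
\frac{g_k}{\mu_k}\le r_k\le\frac{\Delta}{\mu_{k-1}} .
\]
\end{condition}

\begin{theorem}\label{general}
Under Condition~\ref{C1}, the number of moves is at most
\begin{equation}\label{bound}
2p+1+\frac{4\,\bigl(p\log(64D)+\log\log(2H)\bigr)}{\log q},
\end{equation}
and $(x_k)$ is eventually constant and equal to a global minimizer of $f$ on $B$. If $B$ is convex, then \eqref{bound} also bounds the number of steps needed to reach this minimizer.
\end{theorem}

\begin{proof}
We have $g_k\le f(x_0)-f^*\le\Delta$. By \eqref{rule} and induction, $\mu_k\ge2\Delta$ and $\mu_{k+1}\ge2\mu_k$ for all $k$.

Suppose that the steps $k_0<k_1<\dots<k_{T-1}$ are moves. If step $k\ge1$ is a move, then $r_k\ge g_k/\mu_k>0$. Moreover, for every $l\ge k+2$,
\[
r_l\le\frac{\Delta}{\mu_{l-1}}\le\frac{\Delta}{\mu_{k+1}}=\Bigl(\frac{g_k}{\mu_k}\Bigr)^q\le r_k^q .
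\]
We also have $r_l\le\Delta/\mu_0=2^{-q}$ for every $l\ge1$. Thus Lemma~\ref{scales} applies to the sequence $1/2,r_{k_1},r_{k_3},\dots$, which has $1+\lfloor T/2\rfloor\ge(T+1)/2$ terms. It gives $T\le2\Lambda-1$, which is \eqref{bound}.

After the last move, $x_k$ equals some point $\bar x$. By \eqref{prox}, $f(\bar x)\le f(z)+\norm{z-\bar x}^2/(2\mu_k)$ for all $z\in B$ and all large $k$. Since $\mu_k\to\infty$, the point $\bar x$ is a global minimizer. If $B$ is convex and $x_{k+1}=x_k$, then $-c\in N_B(x_k)$, so $x_k$ is already a minimizer. In that case every step taken before a minimizer is reached is a move.
\end{proof}

Every polyhedron satisfies Condition~\ref{C1}, with a format that does not depend on the magnitudes of its coefficients.

\begin{theorem}\label{polyhedra}
Let $B=\{x\in\R^n:\A x\le b\}$, where $\A\in\R^{m\times n}$ and $b\in\R^m$. Let $p\le(m+1)n$ be the total number of nonzero entries of $\A$ and $c$. Then $(x_k)$ reaches a minimizer of $f$ on $B$ in at most
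\begin{equation}\label{polybound}
2p+1+4(p+2)\,\frac{\log(128n)}{\log q}
\end{equation}
steps. For $q=128n$, this number is $6p+9$.
\end{theorem}

\begin{proof}
Put $r_k:=\sigma(x_k)^2$. Lemma~\ref{convexstep}, applied to steps $k$ and $k-1$, gives
\[
\frac{g_k}{\mu_k}\le r_k\le\frac{g_{k-1}}{\mu_{k-1}}\le\frac{\Delta}{\mu_{k-1}} .
\]
We show that $\{\sigma(x)^2:x\in B\}$ has format $(p,2n,n^{2n})$.

Let $\sigma(x)>0$, and let $v$ be the point of $N_B(x)$ nearest to $-c$. By Carath\'eodory's theorem, $v=\sum_{i\in J}\lambda_ia_i$, where the $a_i$, $i\in J$, are linearly independent active rows and all $\lambda_i>0$. The set $J$ may be empty. Each $\lambda_i$ can be varied in both directions, so $-c-v$ is orthogonal to every $a_i$ with $i\in J$. Thus $\sigma(x)$ is the distance from $c$ to the span of these rows. It follows that $|J|\le n-1$ and
\[
\sigma(x)^2=\frac{\det\Gram\bigl(c,(a_i)_{i\in J}\bigr)}{\det\Gram\bigl((a_i)_{i\in J}\bigr)},
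\]
where the empty determinant is $1$. Let $\xi$ list the nonzero entries of $\A$ and $c$. The Gram determinant of $j\le n$ of these vectors is an integer polynomial in $\xi$ of degree at most $2n$ and length at most $j!\,n^j\le n^{2n}$. This proves the claim about the format.

Since $\log\log(2n^{2n})\le\log(2n^2)\le2\log(128n)$, Theorem~\ref{general} yields \eqref{polybound}.
\end{proof}

\begin{remark}
The polyhedron in Theorem~\ref{polyhedra} may be unbounded or degenerate, and it may have many minimizers. Suppose $f$ is not constant on $B$, and let $\alpha$ be the least positive value of $\sigma$. By Lemma~\ref{convexstep}, any single shift $\mu>\Delta\alpha^{-2}$ solves the problem, but $\alpha$ is unknown. Rule \eqref{rule} exceeds this value only polynomially: if step $k\ge1$ is a move, then $g_{k-1}/\mu_{k-1}\ge\sigma(x_k)^2\ge\alpha^2$, and so $\mu_k\le\Delta\alpha^{-2q}$.
\end{remark}

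The next example shows why the shifts must respond to the observed progress.

\begin{example}\label{wedge}
Let $0<\eps<1/7$, $c=(0,0,1)$ and
\[
B=\{z\in\R^3: z_1\ge0,\ z_3\ge|z_2|+\eps z_1\}.
\]
The unique minimizer is the origin. Take $x_0=(1,0,\eps)$ and $\Delta=1$, and let the shifts be arbitrary. Since $(\eps,0,-1)\in N_B(x_0)$, we have $\sigma(x_0)\le\eps$. Lemma~\ref{convexstep} then gives $\norm{x_{k+1}-x_k}\le\eps\mu_k$ for all $k$, so reaching the origin requires $\sum_k\mu_k\ge1/\eps$. If the shifts are bounded by a sequence that does not depend on $\eps$, then the number of steps tends to infinity as $\eps\to0$, however fast that sequence grows.

The example also shows that $\alpha$ is not controlled by the angles between $-c$ and the individual rows of $\A$, all of which exceed $\pi/4$ here. The explicit constant in \cite[Proposition 17 and Corollary 18]{BLM} (arXiv version) is computed from those angles, and it therefore needs correction. For this $B$ it is at least $1/\sqrt8$. With the half space $\{z_3\le-1\}$ and the starting point $y=(1,0,-1)$, we have $d(y,B)\le1+\eps<8/7$, so that corollary would give $P_B(y)=0$. This is false, because $\ang{y,x_0}=1-\eps>0$.
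\end{example}

We turn to nonconvex sets.

\begin{condition}\label{C2}
The set $B$ is a finite union of polytopes, $\diam B\le\Delta$, and the set $\{(f(v)-f^*)/(2\Delta):v\in V\}$ has format $(p,D,H)$, where $V$ consists of the vertices of these polytopes.
\end{condition}

\begin{theorem}\label{unions}
Condition~\ref{C2} implies Condition~\ref{C1}, for every choice of the projections in \eqref{AP}. Hence $(x_k)$ ends at a global minimizer, and the number of moves is at most \eqref{bound}.
\end{theorem}

\begin{proof}
For $k\ge0$ define
\begin{equation}\label{rk}
r_k:=\min\Bigl\{\frac{f(v)-f^*}{2\Delta}: v\in V,\ f(v)\ge f(x_k)\Bigr\}.
\end{equation}
Then $g_k\le f(x_k)-f^*\le2\Delta r_k\le\mu_kr_k$. For $k\ge1$, Lemma~\ref{unionstep} gives $r_k\le3\Delta/(4\mu_{k-1})$.
\end{proof}

\begin{example}
Let $U\ge1$ be an integer, let $J\subset\{1,\dots,n\}$, and suppose that
\[
B=\{z:\A z\le b,\ z_j\in\Z\cap[-U,U]\text{ for }j\in J\}
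\]
is nonempty with $\diam B\le\Delta$. Fixing the integer coordinates splits $B$ into polytopes, possibly exponentially many. Let $\xi$ list the entries of $\A$, $b$ and $c/(2\Delta)$. By Cramer's rule, $f(v)/(2\Delta)$ is, for each $v\in V$, a quotient of integer polynomials in $\xi$. The numerator has degree at most $n+1$ and length at most $n\,n!\,U$, and the denominator has degree at most $n$ and length at most $n!$. Subtracting two such quotients shows that Condition~\ref{C2} holds with format $(mn+m+n,\ 2n+1,\ 2n(n!)^2U)$. For $q=n$ there are $O(mn+\log\log(4U))$ moves.
\end{example}

\begin{example}
Let $B$ be a polytope with vertices in $\Z^n\cap[-U,U]^n$ and $\diam B\le\Delta$. With $\xi=c/(2\Delta)$, Condition~\ref{C2} holds with format $(n,1,2nU)$. For $q=2$ the method needs $O(n+\log\log(4U))$ steps. In particular, $O(n)$ steps suffice for every $0/1$ polytope and every real objective, whatever the number of facets.
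\end{example}

\begin{remark}
\begin{enumerate}
\item[(i)] For nonconvex $B$, only the moves can be bounded independently of the data. If $B$ consists of $x_0$ and one slightly better point at distance $1$, then the projections reveal nothing until the shift is large enough.
\item[(ii)] Under Condition~\ref{C2}, the power in \eqref{rule} can be dropped. Take $\mu_0=2\Delta$, put $\mu_{k+1}=2\Delta\mu_k/g_k$ after a move, and put $\mu_{k+1}=2\mu_k$ otherwise. The numbers \eqref{rk} satisfy $r_k\le1/2$, and each move gives $\Delta/\mu_{k+1}\le r_k\Delta/\mu_k$. Hence $r_l\le\Delta/\mu_{l-1}\le\frac12\prod r_k$, where the product is over the moves $k\le l-2$. The values $r_k$ at every second move therefore satisfy \eqref{lac} with $q=2$, and there are $O(p\log(2D)+\log\log(2H))$ moves.
\end{enumerate}
\end{remark}

\section{Special case: Polytope and closed half space}\label{special}

A \emph{level rule} chooses $\mu_k>0$ as a function of $m,n,c,\Delta$ and $x_0,\dots,x_k$. The function need not be continuous or computable. A \emph{randomized} level rule also uses a random seed, and is assumed to be measurable in the seed and the iterates. For $m\ge n+1$, let $W(m,n)$ be the least number $W$ for which some level rule reaches a minimizer within $W$ steps, for every $c$, every polytope $B\subset\R^n$ defined by $m$ inequalities with $\diam B\le\Delta$, and every $x_0\in B$. We determine $W(m,n)$ up to a factor $n/(n-1)$.

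\begin{theorem}\label{upper}
Let $B\subset\R^n$ be a polytope defined by $m$ inequalities, with $\diam B\le\Delta$. Then rule \eqref{rule} reaches a minimizer within the number of steps \eqref{polybound}, where now $p=n(m-n)$. Consequently,
\[
W(m,n)\le2n(m-n)+1 .
\]
\end{theorem}

\begin{proof}
Choose an optimal vertex and $n$ linearly independent constraints that are active at it. Use their slacks $z_1,\dots,z_n$ as affine coordinates. In these coordinates,
\[
B=\{z:z\ge0,\ \bar{\A}z\le\bar b\},\qquad\frac{f-f^*}{2\Delta}=\sum_j\bar c_jz_j,
\]
where $\bar\A$ has $m-n$ rows and $\bar b\ge0$. After rescaling the coordinates and the rows by positive factors, we may assume $\bar c_j\in\{0,\pm1\}$ and $\bar b_i\in\{0,1\}$. Let $\xi$ list the $n(m-n)$ entries of $\bar\A$. By Cramer's rule, the value of $\sum_j\bar c_jz_j$ at a vertex is a quotient of integer polynomials in $\xi$ of degree at most $n$ and length at most $n\,n!$. So Condition~\ref{C2} holds with format $(p,2n,n^{2n})$, and Theorems~\ref{unions} and~\ref{general} give \eqref{polybound}. If $q>(128n)^{4(p+2)}$, then the last term of \eqref{polybound} is less than $1$.
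\end{proof}

\begin{theorem}\label{lower}
Let $m\ge n+1$ and $T_0:=2(n-1)(m-n)+2$. Fix $c$ and $\Delta$.
\begin{enumerate}
\item[(i)] For every level rule, there are a simple polytope $B$ with $m$ facets and $\diam B<\Delta$, and a point $x_0\in B$, for which the first $T_0$ steps are moves. Hence $W(m,n)\ge T_0$.
\item[(ii)] For every randomized level rule and every $\delta>0$, there are such $B$ and $x_0$ for which the first $T_0$ steps are moves with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The polytope will be a repeatedly truncated simplex, with a decreasing path of $(n-1)(m-n)+1$ edges through all its vertices. Paths of this length appear in Klee's early lower bound for the simplex method \cite{Kle}. Here we must also force the projections to follow the path, and we must choose the slope of each edge without changing any projection already made.

Fix a unit vector $w\perp c$ and the open convex cone
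\[
K:=\{z:\ang{w,z}>\norm z/\sqrt2\}.
\]
Any two vectors of $K$ have a positive inner product.

\begin{definition}[Stage]\label{stage}
Consider a simple $n$-dimensional polytope $Q$ with $\diam Q<\Delta$, an enumeration $v_1=0,v_2,\dots,v_N$ of its vertices, and an index $t\in\{2,\dots,N\}$. Put
\[
\gamma_i:=f(v_i)-f(v_N),\qquad\ell:=\norm{v_t-v_{t-1}},\qquad u:=\frac{v_t-v_{t-1}}{\ell},\qquad s:=\frac{\gamma_{t-1}}{\ell}.
\]
These data form a \emph{stage} if:
\begin{enumerate}
\item[(a)] $\gamma_1>\dots>\gamma_{t-1}>\gamma_t=\dots=\gamma_N=0$;
\item[(b)] $v_j-v_i\in K$ for $i<j$;
\item[(c)] $\gamma_i(v_N-v_j)-\gamma_j(v_N-v_i)\in K$ for $i<j<t$;
\item[(d)] the last $n$ vertices are exactly the vertices of a facet, and $t\ge N-n+1$;
\item[(e)] $\gamma_i>s\Delta$ for $i<t-1$.
\end{enumerate}
\end{definition}

By (a), the optimal vertices are $v_t,\dots,v_N$, and $s=-\ang{c,u}>0$ is the slope of the segment $[v_{t-1},v_t]$. The next lemma shows that no shift can take the iterate off this segment.

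\begin{lemma}\label{edge}
In a stage, let $x\in[v_{t-1},v_t)$ and $\mu>0$. Then $P_Q(x-\mu c)$ is the point
\[
y:=x+\min\{\mu s,\norm{v_t-x}\}\,u,
\]
and the affine function $h(z):=\ang{c+(y-x)/\mu,\,z-y}$ is positive at $v_i$ for all $i>t$.
\end{lemma}

\begin{proof}
Write $y-x=\mu\theta u$ with $0<\theta\le s$. Either $\theta=s$ or $y=v_t$, so $\ang{c+\theta u,v_t-y}=(\theta-s)\norm{v_t-y}=0$. Therefore
\[
h(v_i)=\gamma_i+\theta\ang{u,v_i-v_t}.
\]
For $i<t-1$ this is positive by (e). For $i=t-1$ it equals $(s-\theta)\ell\ge0$, and for $i=t$ it is zero. For $i>t$ it is positive, because $u$ and $v_i-v_t$ lie in $K$. Thus $h\ge0$ on $Q$, which means that $y=P_Q(x-\mu c)$.
\end{proof}

\begin{lemma}\label{next}
Consider a stage with index $t$ and $N$ vertices.
\begin{enumerate}
\item[(i)] \emph{Tilting.} If $t<N$, then for all small $\eps>0$ there is a stage with index $t+1$ and the same numbers of facets and vertices, in which $v_1,\dots,v_t$ are unchanged. As $\eps\to0$, the other vertices tend to their old positions, the new slope tends to $0$, and the new length tends to $\norm{v_{t+1}-v_t}>0$.
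\item[(ii)] \emph{Truncation.} If $t=N$, then for all small $\eta>0$ there is a stage with the same index $t$ and one more facet, in which $v_1,\dots,v_{N-1}$ are unchanged and $v_N$ is replaced by $n$ vertices. The slope is unchanged. As $\eta\to0$, the new vertices tend to $v_N$ and the new length tends to $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F$ be the facet in (d). It is a simplex. For $i>t$, the vertex $v_i$ lies on exactly one edge not contained in $F$. The other endpoint $v_{j(i)}$ of this edge lies outside $F$, so $j(i)<t$ and $\gamma_{j(i)}>0$. Put
\[
v_i(\eps):=v_i+\eps\,\frac{v_i-v_{j(i)}}{\gamma_{j(i)}},\qquad i>t.
\]
This point lies on the line through that edge, and $f(v_i(\eps))=f(v_i)-\eps$.

Replace the hyperplane of $F$ by the hyperplane through the $n$ points $v_{N-n+1},\dots,v_t$ and $v_{t+1}(\eps),\dots,v_N(\eps)$. A small perturbation of the facet hyperplanes of a simple polytope preserves its combinatorial type \cite[Section 2.5]{Zie}. So, for small $\eps$, the new polytope is simple, its diameter is less than $\Delta$, and its vertices are $v_1,\dots,v_t,v_{t+1}(\eps),\dots,v_N(\eps)$.

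The new values of $\gamma_i$ are $\gamma_i+\eps$ for $i\le t$ and $0$ for $i>t$. Thus (a) and (d) hold with index $t+1$. Property (b) persists because $K$ is open. So does (c) for $j<t$. For $j=t$, the vector in (c) tends to $\gamma_i(v_N-v_t)$, which lies in $K$. Finally, the new slope $\eps/\norm{v_{t+1}(\eps)-v_t}$ tends to $0$, while $\gamma_i>0$ for $i<t$. This gives (e).

(ii) Now $v_N$ is the unique minimizer. Let $v_{i_1},\dots,v_{i_n}$ be its neighbours, with $i_1>\dots>i_n$. By (d), $v_{N-1}$ and $v_N$ are vertices of a facet that is a simplex, so $i_1=N-1$. For $0<\eta<\gamma_{N-1}$, the polytope $Q\cap\{f\ge f(v_N)+\eta\}$ is simple and has one more facet. The vertices of that facet are
\[
z_l:=v_N-\eta\,\frac{v_N-v_{i_l}}{\gamma_{i_l}},\qquad l=1,\dots,n.
\]
Use the enumeration $v_1,\dots,v_{N-1},z_1,\dots,z_n$. Then (a) and (d) hold with the same index $t$. If $l<l'$, $j=i_l$ and $i=i_{l'}$, then $i<j<t$, and the old property (c) gives
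\[
z_{l'}-z_l=\frac{\eta}{\gamma_i\gamma_j}\bigl(\gamma_i(v_N-v_j)-\gamma_j(v_N-v_i)\bigr)\in K.
\]
Since $z_1\in[v_{N-1},v_N]$, the slope is unchanged. The remaining cases of (b), and properties (c) and (e), hold for small $\eta$ because every $z_l$ tends to $v_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{The stages.} Let $x_0=0$. Choose affinely independent points $z_1,\dots,z_n\in c^\perp\cap K$, of norm less than $\Delta/2$, with $z_j-z_i\in K$ for $i<j$. They can be obtained by perturbing, within $c^\perp$, small increasing positive multiples of $w$. For small $\eps>0$, the simplex
\[
\conv\{0,z_1-\eps c,\dots,z_n-\eps c\}
\]
is a stage with $t=2$. As $\eps\to0$, its slope tends to $0$ and its length tends to $\norm{z_1}$.

To pass from one stage to the next, we tilt. If the result has $t=N$ and fewer than $m$ facets, we truncate it at once. Each passage increases $t$ by one. The process ends with $m$ facets and
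\[
t=N=n+1+(m-n-1)(n-1)=(n-1)(m-n)+2,
\]
so that $2(t-1)=T_0$ in the last stage. Its polytope is $B$. It remains to choose the parameters $\eps$ and $\eta$.

\emph{Proof of (i).} Run the given rule on the polytope of a stage, and put
\[
h_k(z):=\ang{c+(x_{k+1}-x_k)/\mu_k,\,z-x_{k+1}}.
\]
For any closed convex set $C$, we have $x_{k+1}=P_C(x_k-\mu_kc)$ if and only if $x_{k+1}\in C$ and $h_k\ge0$ on $C$. Call the run \emph{slow} if there is $\kappa\le T_0$ such that:
\begin{enumerate}
\item[(S1)] the first $\kappa$ steps are moves, and $x_0,\dots,x_\kappa$ lie on the polygonal line $v_1v_2\cdots v_t$;
\item[(S2)] $h_k(v_i)>0$ for all $k<\kappa$ and $i>t$;
\item[(S3)] either $\kappa=T_0$, or $x_\kappa=v_t$ and $\kappa\ge2(t-1)$.
\end{enumerate}

The shift $\mu_0$ does not depend on the polytope, so in the first stage we can choose $\eps$ with $\mu_0s<\ell$. By Lemma~\ref{edge}, the iterates advance along $[v_1,v_2]$ and need at least two steps to reach $v_2$. The run is slow, with $\kappa$ the smaller of $T_0$ and the arrival time at $v_2$, which may be infinite.

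Suppose the run is slow in a stage with index $t$ that is not the last. In the passage to the next stage, $v_1,\dots,v_t$ stay fixed, and every other new vertex is close to an old vertex $v_i$ with $i>t$. By (S2) and Lemma~\ref{next}, we can choose $\eps$, and then $\eta$ if there is a truncation, so small that
\begin{equation}\label{choice}
\begin{aligned}
&h_k>0\text{ at all new vertices with index greater than }t,\text{ for all }k<\kappa;\\
&\mu_\kappa s<\ell\text{ for the new slope }s\text{ and the new length }\ell.
\end{aligned}
\end{equation}
The new polytope contains $x_0,\dots,x_\kappa$ by (S1), and each $h_k$ with $k<\kappa$ is nonnegative at all its vertices. By induction on $k$, the run on the new polytope has the same iterates $x_0,\dots,x_\kappa$ and the same shifts $\mu_0,\dots,\mu_\kappa$.

If $\kappa=T_0$, this run is slow. Otherwise $x_\kappa=v_t$. By Lemma~\ref{edge} and \eqref{choice}, the following steps are moves along the new segment $[v_t,v_{t+1}]$, and at least two of them are needed to reach $v_{t+1}$. Their functions $h_k$ are positive at the vertices with index greater than $t+1$. So the run is again slow, with $\kappa$ replaced by the smaller of $T_0$ and the arrival time at $v_{t+1}$.

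In the last stage, (S3) forces $\kappa=T_0$. No move starts from a minimizer, so $x_0,\dots,x_{T_0-1}$ are not optimal.

\emph{Proof of (ii).} The stages depend only on the parameters $\eps$ and $\eta$, so we can use the same stages for all seeds. For each seed whose run is slow, \eqref{choice} is a finite list of strict inequalities. After tilting, they hold for all sufficiently small $\eps$. If they hold after tilting, they still hold after truncation for all sufficiently small $\eta$. By dominated convergence, we can therefore choose $\eps$, and then $\eta$, so that the probability that the run is slow but \eqref{choice} fails is below $\delta/T_0$. The same applies to the requirement $\mu_0s<\ell$ in the first stage. There are fewer than $T_0$ stages, so the run on $B$ is slow with probability at least $1-\delta$.
\end{proof}

\begin{remark}
Theorem~\ref{lower} concerns iteration \eqref{AP}, in which each projection starts from the current iterate. We do not know whether a method that may project arbitrary points onto $B$ can use $o(mn)$ projections when $m\ge2n$.
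\end{remark}

We finish with the linear program $\min\{\ang{c,x}:\A x\le b\}$, whose feasible set $B$ may be unbounded. We assume that $\norm c=1$ and that $x_0\in B$ and a positive $\Delta\ge f(x_0)-f^*$ are given. The dual program can be written as $\min\{\ang{b,\lambda}:\A^\top\lambda+c=0,\ \lambda\ge0\}$. The augmented Lagrangian method for the dual, with multipliers $x_k$ and penalties $\mu_k$, is
\begin{equation}\label{ALM}
\begin{aligned}
\lambda_{k+1}&\in\operatorname*{argmin}_{\lambda\ge0}\Bigl\{\ang{b,\lambda}-\ang{x_k,\A^\top\lambda+c}+\frac{\mu_k}2\norm{\A^\top\lambda+c}^2\Bigr\},\\
x_{k+1}&=x_k-\mu_k(\A^\top\lambda_{k+1}+c).
\end{aligned}
\end{equation}
Part (ii) below finds a shift that gives convergence in one step, which was one of the aims of \cite{BLM}.

\begin{corollary}
Let $p$ be the number of nonzero entries of $\A$ and $c$, and let $q=128n$.
\begin{enumerate}
\item[(i)] With the penalties \eqref{rule}, method \eqref{ALM} finds an exact primal--dual optimal pair in at most $6p+10$ iterations.
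\item[(ii)] For $k=0,1,\dots$, compute $z_k:=P_B(x_0-\mu_kc)$ and $g_k:=f(z_k)-f(P_B(z_k-\mu_kc))$, and update $\mu_k$ by \eqref{rule}. Then $g_k=0$ occurs within $3p+5$ rounds. For that $k$, the single projection $z_k$ is the optimal solution nearest to $x_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The optimality conditions of the subproblem in \eqref{ALM} are $\lambda_{k+1}\ge0$, $b-\A x_{k+1}\ge0$ and $\ang{\lambda_{k+1},b-\A x_{k+1}}=0$. Since $x_k-\mu_kc-x_{k+1}=\mu_k\A^\top\lambda_{k+1}$, they say that $x_{k+1}=P_B(x_k-\mu_kc)$, with Lagrange multiplier $\mu_k\lambda_{k+1}$. In particular, the subproblem has a solution. By Theorem~\ref{polyhedra}, $x_{k+1}=x_k$ for some $k\le6p+9$. Then $\A^\top\lambda_{k+1}+c=0$, so $(x_{k+1},\lambda_{k+1})$ is feasible and complementary, and hence optimal.

(ii) Lemma~\ref{convexstep}, applied to the two projections of round $k$, gives $g_k/\mu_k\le\sigma(z_k)^2\le\Delta/\mu_k$. Suppose $g_0,\dots,g_{l-1}$ are positive. Then the numbers $1/2,\sigma(z_0)^2,\dots,\sigma(z_{l-1})^2$ are positive, and each after the first is at most the $q$th power of its predecessor. They have format $(p,2n,n^{2n})$ by the proof of Theorem~\ref{polyhedra}. Lemma~\ref{scales} gives $l+1\le p+1+2(p+2)=3p+5$. When $g_k=0$, we have $-c\in N_B(z_k)$, so $z_k$ is optimal. By \eqref{prox}, no optimal solution is closer to $x_0$.
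\end{proof}

\end{document}
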